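# Composable Core-sets for Determinant Maximization: The Value of an Extra Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A composable core-set for determinant maximization needs size at least $k$. The Local Search algorithm keeps exactly $k$ points and loses a factor of at most $k^{2k}$, while an LP-based algorithm keeps $O(k\log k)$ points and loses only $\tilde O(k)^k$. We ask how the best possible factor depends on the number of points kept. First, we show that every core-set of size $k$ loses at least $4(k-1)^{2k}$, so Local Search is optimal for its size up to an absolute constant. The best previous lower bound was $k^{k-o(k)}$. Second, we show that the optimal factor for any polynomial size $k+r$ is $\Theta\big(k+\frac{k^2}{r+1}\big)^k$, and we find the exact leading constant of the base when $1\ll r\ll k$. Finally, we show that as the size grows without bound, the optimal dimension-independent factor converges to exactly $\big(2+\frac1{k-1}\big)^{k-1}$.

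## 1 Introduction

In determinant maximization, the input is a set $P\subset\mathbb R^d$ and an integer $k\le d$. The task is to choose $k$ vectors of $P$ whose Gram matrix has the largest determinant, and we write $\mathrm{MAXDET}_k(P)$ for the optimum. This is the MAP inference problem for determinantal point processes, and it can be approximated within $e^k$ in polynomial time [Nik15].

When the data is spread over many machines, a standard approach is to use *composable core-sets* [IMMM14]. Each machine replaces its set $P_i$ by a small subset $c(P_i)$, chosen without seeing the other sets. The function $c$ is an $\alpha$-composable core-set if all collections $P_1,\dots,P_m$ satisfy
$$\mathrm{MAXDET}_k\Big(\bigcup_i P_i\Big)\le\alpha\cdot\mathrm{MAXDET}_k\Big(\bigcup_i c(P_i)\Big).\tag{1}$$

**Two known constructions.** Indyk, Mahabadi, Oveis Gharan and Rezaei gave an LP-based core-set of size $O(k\log k)$ with $\alpha=\tilde O(k)^k$, and proved that polynomial size forces $\alpha\ge k^{k-o(k)}$ [IMOR20]. In [IMOR19] they showed that the much simpler Local Search algorithm achieves $O(k)^{2k}$ with exactly $k$ points.

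The second guarantee is roughly the square of the first, and the gap looks like the price of a simpler algorithm. However, the two constructions also have different sizes. This suggests our question: *what does a core-set gain from each point beyond the first $k$?*

Let $\alpha(k,t)$ be the infimum of all $\alpha$ for which an $\alpha$-composable core-set of size $t$ exists in every dimension $d\ge k$. We study this function at $t=k$, for all polynomial $t$, and as $t\to\infty$.

### 1.1 Our Contributions

**No extra points.** Our first result shows that the gap is caused by the size.

**Theorem 1.1.** *For every $k\ge2$,*
$$4(k-1)^{2k}\le\alpha(k,k)\le k^{2k}.$$

The upper bound is the known guarantee of Local Search run to an exact local optimum (see Section 1.2). The lower bound is new. The ratio of the two bounds is at most $4$ and tends to $e^2/4<1.85$. So no rule for selecting $k$ points, whatever its running time, improves on Local Search by more than a constant factor in the determinant.

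**Polynomially many extra points.** Next, we run Local Search on sets of $k+r$ points, with the sum of the $k\times k$ principal minors of the Gram matrix as its objective. This gives the optimal trade-off.

**Theorem 1.2.** *Let $k\ge2$, $r\ge0$ and $\Lambda=\frac{k(k+r)}{r+1}=k+\frac{k(k-1)}{r+1}$.*

*(a) Local Search gives a $\Lambda^k$-composable core-set of size $k+r$.*

*(b) For every $\beta\ge1$ there is $c_\beta>0$ such that $\alpha(k,k+r)\ge(c_\beta\Lambda)^k$ whenever $k+r\le k^\beta$.*

*(c) If $r\to\infty$ and $r/k\to0$, then $\alpha(k,k+r)=\big((1+o(1))\,k^2/r\big)^k$.*

In particular, a single extra point beats every core-set of size $k$ by a factor of $\Omega(2^k)$. Size $2k-1$ gives the factor $(2k-1)^k$, and any factor of the form $O(k)^k$ needs $\Omega(k)$ extra points. The lower bounds in Theorems 1.1 and 1.2 hold already for $d=k$.

**Arbitrarily many extra points.** In a fixed dimension, $\epsilon$-kernels [AHV05] bring the factor arbitrarily close to $1$. Their size depends on $d$, so they do not help for data given by an RBF kernel, as in the experiments of [IMOR19]. Without dependence on $d$ there is a threshold, which we determine exactly.

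**Theorem 1.3.** *Let $k\ge2$ and $\tau_k=\big(2+\frac1{k-1}\big)^{k-1}$. Then $\alpha(k,t)\ge\tau_k$ for every $t$. For every $\epsilon\in(0,1)$, there is a $(1+\epsilon)\tau_k$-composable core-set of size $\exp(\mathrm{poly}(k/\epsilon))$.*

**Height profiles.** The analysis in [IMOR19] shows that preserving *directional height* is sufficient for a composable core-set. In Section 3 we prove a converse. We attach to any core-set function a *height profile*, which records its loss in each of the $k$ coordinate directions. The product of these losses, suitably averaged, is at most $\sqrt\alpha$. This reduction loses nothing, which is why Theorem 1.1 is accurate to a constant factor.

### 1.2 Related Work

The improvement of the Local Search guarantee from $(2k)^{2k}$ to $k^{2k}$ follows from the exchange inequality of [ALOVV21]; see [MV22, Theorem 6 and Lemma 10]. The closest earlier lower bound is $(k/\beta)^{k(1-o(1))}$ for size $k^\beta$ [IMOR20, Theorem 1.4]. Its proof hides one useful vector in each part among many nearly orthogonal ones. We borrow that idea in Lemma 6.3 and Section 7.3. It does not distinguish size $k$ from size $k^2$.

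Local search over more than $d$ vectors in $\mathbb R^d$ has been analyzed for optimal design [MSTX19] and for volumetric spanners [BMV23]. For $d=k$, Theorem 1.2(a) follows from [BMV23, Lemma 3.4], the Cauchy–Schwarz inequality and the reduction of [IMOR19]. Our addition to that part is an objective and a proof that give the same bound for every $d\ge k$.

Dimension-independent summaries for diameter and farthest neighbors were studied in [AS15], where the constant $\sqrt2$ plays a role like that of $\tau_k$. Our construction for Theorem 1.3 adapts the standard kernelization rule of discarding a petal of a large sunflower.

## 2 Preliminaries

All point sets are finite, $k\ge2$, and logarithms are natural. We write $\langle S\rangle$ for the span of $S$ and $\mathrm{VOL}(S)$ for the volume of the parallelepiped it generates. Thus $\mathrm{MAXDET}_k=\mathrm{MAXVOL}_k^2$, and both vanish on sets of rank less than $k$. We use $S+p$ and $S-p$ for adding and removing a vector.

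**Sums of minors.** For a finite family $S$ of vectors, with repetitions allowed, let
$$Z_k(S)=\sum_{T\subseteq S,\ |T|=k}\mathrm{VOL}(T)^2.$$

**Theorem 2.1** ([BBL09]; see also [AOR16]). *From a finite family of vectors of rank at least $k$, draw a $k$-subset $T$ with probability proportional to $\mathrm{VOL}(T)^2$. For distinct members $u,v$, we have $\Pr[u,v\in T]\le\Pr[u\in T]\Pr[v\in T]$.*

The complementary events are then negatively correlated as well. For the family $S+u+v$, this reads
$$Z_k(S+u+v)\,Z_k(S)\le Z_k(S+u)\,Z_k(S+v).\tag{2}$$

### 2.1 Core-sets

As in [IMOR19], a core-set of size $t$ is any function $c$ with $c(P)\subseteq P$ and $|c(P)|\le t$. In particular it is deterministic. We do not assume that it is efficient, measurable, or invariant under any transformation.

Let $\mathcal H_{k-1}$ be the set of $(k-1)$-dimensional subspaces. The *$k$-directional height* of $P$ with respect to $H\in\mathcal H_{k-1}$ is $h(P,H)=\max_{p\in P}\mathrm{dist}(p,H)$. We use the exchange argument of [IMOR19, Lemma 3.3] in the following form.

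**Lemma 2.2.** *If $\mathrm{dist}(v_i,H)\le\mu\cdot h(C,H)$ for all $i\le k$ and all $H\in\mathcal H_{k-1}$, then $\mathrm{VOL}(v_1,\dots,v_k)\le\mu^k\,\mathrm{MAXVOL}_k(C)$.*

*Proof.* Assume the volume is positive. For $i=1,\dots,k$, replace $v_i$ by the point of $C$ farthest from the span of the other $k-1$ current vectors. Each step loses a factor of at most $\mu$. ∎

## 3 Height Profiles

In this section and in Sections 4 and 6, $c$ is an $\alpha$-composable core-set in $\mathbb R^k$ with $\alpha<\infty$.

We would like to take, for each $j$, an input on which $c$ does badly in coordinate $j$, and shrink its other coordinates so that the $k$ losses multiply. The difficulty is that $c$ may behave differently on the shrunken input. We handle this by averaging over changes of coordinates.

Let $\Gamma$ be the group of invertible lower triangular $k\times k$ real matrices. It is solvable, and every solvable group is amenable as a discrete group [vN29]. This means that there is a linear functional $\mathbb M$, defined on *all* bounded functions $f:\Gamma\to\mathbb R$, such that
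$$\inf f\le\mathbb M[f]\le\sup f\qquad\text{and}\qquad\mathbb M[A\mapsto f(AU)]=\mathbb M[f]\quad\text{for all }U\in\Gamma.$$
For $\Omega\subseteq\Gamma$ we write $\mathbb M(\Omega)$ for the mean of its indicator. Jensen's inequality holds for $\mathbb M$, because a convex function lies above its tangent lines.

For $A\in\Gamma$, let $c_A(X)=A^{-1}c(AX)$. This is the subset of $X$ that is kept when $X$ is presented to $c$ as $AX$. By definition,
$$c_A(UX)=U\,c_{AU}(X)\qquad\text{for all }U\in\Gamma.\tag{3}$$
Let $h_j(X)=\max_{v\in X}|v(j)|$ be the directional height with respect to the $j$-th coordinate hyperplane, with $h_j(\emptyset)=0$. Call $X$ *$j$-normal* if $X\subset[-1,1]^k$ and $h_j(X)\ge1/2$.

**Definition 3.1** (Height Profile). The height profile of $c$ at $A\in\Gamma$ consists of the $k$ numbers
$$a_j(A)=\sup_{X\ j\text{-normal}}\ \frac{h_j(X)}{h_j(c_A(X))}\ \ge1.$$

**Lemma 3.2.** *The functions $a_j$ are bounded, and $\sum_{j=1}^k\mathbb M[\log a_j]\le\frac12\log\alpha$.*

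*Proof.* Fix a small $\delta>0$ and put $\eta=k\cdot k!\,\delta$. If two $k\times k$ matrices with entries in $[-1,1]$ differ by at most $\delta$ in each entry, then their determinants differ by at most $\eta$. Let $D_j$ be the diagonal matrix with $1$ in position $j$ and $\delta$ elsewhere.

Take any $A\in\Gamma$ and, for each $j$, any $j$-normal set $X_j$. Consider the parts $P_j=AD_jX_j$. Their core-sets are $AD_jC_j$, where $C_j=c_{AD_j}(X_j)$. For $v\in X_j$, the vector $D_jv$ is entrywise within $\delta$ of $v(j)e_j$. Hence
$$\mathrm{MAXVOL}_k\Big(\bigcup_jD_jX_j\Big)\ge\prod_jh_j(X_j)-\eta,\qquad\mathrm{MAXVOL}_k\Big(\bigcup_jD_jC_j\Big)\le\prod_jh_j(C_j)+\eta.$$
The map $A$ scales all volumes by the same factor. So (1), together with $\alpha\ge1$ and $\prod_jh_j(X_j)\ge2^{-k}$, gives
$$\prod_j\frac{h_j(C_j)}{h_j(X_j)}\ge\alpha^{-1/2}-2^{k+1}\eta.$$
The right side is positive for small $\delta$. Optimizing each $X_j$ separately, we get
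$$\prod_ja_j(AD_j)\le\big(\alpha^{-1/2}-2^{k+1}\eta\big)^{-1}\qquad\text{for all }A\in\Gamma.$$
Every factor is at least $1$ and $AD_j$ ranges over all of $\Gamma$, so each $a_j$ is bounded. Now take logarithms and apply $\mathbb M$. Invariance removes $D_j$ from the $j$-th term, and letting $\delta\to0$ finishes the proof. ∎

## 4 Core-sets with No Extra Points

Here we prove Theorem 1.1. Its upper bound is the case $r=0$ of Section 5. The lower bound rests on a constraint resembling Kraft's inequality: a core-set of size $k$ can favor one direction only at the expense of the others.

Let $U\in\Gamma$ be the map that replaces the last coordinate of a vector by minus the sum of all its coordinates. Note that $U^2=I$.

**Lemma 4.1.** *If $c$ has size $k$, then for every $A\in\Gamma$,*
$$\sum_{j=1}^k\frac1{1+a_j(A)}+\frac1{1+a_k(AU)}\le1.$$

*Proof of the lower bound in Theorem 1.1.* Let $y_j=\mathbb M[1/(1+a_j)]\in(0,1/2]$. Lemma 4.1 and invariance give $y_1+\dots+y_{k-1}+2y_k\le1$. Let $y$ be the average of $y_1,\dots,y_{k-1}$, and let $z=1-(k-1)y$, so that $z\ge2y_k>0$.

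The function $x\mapsto\log(1/x-1)$ is convex on $(0,1/2]$, and it maps $1/(1+a_j)$ to $\log a_j$. By Lemma 3.2 and two applications of Jensen's inequality,
$$\sqrt\alpha\ge\prod_{j=1}^k\frac{1-y_j}{y_j}\ge\Big(\frac{1-y}{y}\Big)^{k-1}\cdot\frac{2-z}{z}.$$
Since $1-y=(k-2)y+z$, the AM–GM inequality gives $(1-y)^{k-1}\ge(k-1)^{k-1}y^{k-2}z$. Also $2-z\ge2(1-z)=2(k-1)y$. Substituting both bounds yields $\sqrt\alpha\ge2(k-1)^k$. ∎

### 4.1 Proof of Lemma 4.1

Write $b_j=a_j(A)$ for $j\le k$, and $b_{k+1}=a_k(AU)$. Suppose that $\sum_{j\le k+1}1/(1+b_j)>1$. Then there are positive numbers $x_1,\dots,x_{k+1}$ with sum $1$ and $x_j<1/(1+b_j)$. In particular,
$$x_j<\tfrac12\qquad\text{and}\qquad\frac{1-x_j}{x_j}>b_j\qquad\text{for all }j.\tag{4}$$
Let $x=(x_1,\dots,x_k)$. Let $X$ consist of the $k+1$ points $v_i=e_i-x$ for $i\le k$, and $v_{k+1}=-x$.

For $j\le k$, the $j$-th coordinate equals $1-x_j$ on $v_j$ and $-x_j$ on all other points. Similarly, the last coordinate of $Uv_i$ equals $1-x_{k+1}$ for $i=k+1$ and $-x_{k+1}$ otherwise. So $X$ is $j$-normal for every $j$, and $UX$ is $k$-normal.

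The set $c_A(X)$ omits some $v_i$. If $i\le k$, then $X$ shows that $a_i(A)\ge(1-x_i)/x_i$. If $i=k+1$, then by (3) the set $c_{AU}(UX)=Uc_A(X)$ omits $Uv_{k+1}$, so $a_k(AU)\ge(1-x_{k+1})/x_{k+1}$. Both cases contradict (4). ∎

## 5 The Local Search Algorithm with Extra Points

This section proves Theorem 1.2(a). Let $t=k+r$. For $t=k$, the algorithm below is the Local Search of [IMOR19], up to the choice of $\epsilon$.

> **Algorithm 1: Local Search with $t$ points**
>
> **Input:** a point set $P$, integers $t\ge k$, and $\epsilon\ge0$.
>
> 1. If $|P|\le t$, return $P$. Otherwise let $\ell=\min(k,\operatorname{rank}P)$.
> 2. Starting from $C=\emptyset$, add the point farthest from $\langle C\rangle$, $\ell$ times. Then add any $t-\ell$ other points of $P$.
> 3. While some $p\in P\setminus C$ and $q\in C$ satisfy $Z_\ell(C+p-q)>(1+\epsilon)Z_\ell(C)$, replace $q$ by $p$.
> 4. Return $C$.

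**Lemma 5.1.** *The output satisfies $h(P,H)^2\le\Lambda\,(1+\epsilon t/k)\,h(C,H)^2$ for every $H\in\mathcal H_{k-1}$.*

Apply Lemma 2.2 to an optimal solution and the union of the core-sets. It shows that Algorithm 1 is an $e^{\epsilon t}\Lambda^k$-composable core-set. Taking $\epsilon=0$ gives Theorem 1.2(a).

**Running time.** Up to sign, $Z_\ell(C)$ is a coefficient of the characteristic polynomial of the Gram matrix of $C$, so the algorithm needs only inner products. The greedy start has $Z_\ell(C)\ge\mathrm{MAXDET}_\ell(P)/(\ell!)^2$ by [ÇM09], and always $Z_\ell(C)\le\binom t\ell\mathrm{MAXDET}_\ell(P)$. For $0<\epsilon\le1$ there are therefore $O(\epsilon^{-1}k\log t)$ swaps. The choice $\epsilon=\delta/t$ gives the factor $e^\delta\Lambda^k$ in time polynomial in the input size and $1/\delta$.

### 5.1 Proof of Lemma 5.1

Assume $|P|>t$. First suppose $\ell=k$, and write $Z=Z_k$. Fix $p\in P\setminus C$ and $H\in\mathcal H_{k-1}$. Each $k$-subset of $C+p$ avoids exactly $r+1$ of its points. So by local optimality,
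$$(r+1)\,Z(C+p)=\sum_{q\in C+p}Z(C+p-q)\le\big(1+(1+\epsilon)t\big)Z(C).$$
That is, $Z(C+p)/Z(C)\le1+(k+\epsilon t)/(r+1)$.

Let $B$ be an orthogonal basis of $H$ whose vectors have length $R$. Adding these vectors one at a time and using (2), we get
$$\frac{Z(C+B+p)}{Z(C+B)}\le\frac{Z(C+p)}{Z(C)}.$$
For any family $S$, as $R\to\infty$,
$$Z(S+B)=R^{2k-2}\sum_{q\in S}\mathrm{dist}(q,H)^2+O(R^{2k-4}).$$
The sum is positive for $S=C$, since $C$ has rank at least $k$. In the limit we obtain
$$\mathrm{dist}(p,H)^2\le\frac{k+\epsilon t}{r+1}\sum_{q\in C}\mathrm{dist}(q,H)^2\le\frac{t(k+\epsilon t)}{t-k+1}\,h(C,H)^2,$$
which is the claimed bound.

Now suppose $\ell<k$. Apply the same argument inside $\langle P\rangle$ with $\ell$ in place of $k$, which only decreases the factor. The subspaces are now hyperplanes of $\langle P\rangle$, so for every vector $x$,
$$\max_{p\in P}\langle p,x\rangle^2\le\Lambda(1+\epsilon t/k)\max_{q\in C}\langle q,x\rangle^2.$$
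Given $p$ and $H$, choose a unit vector $x\perp H$ with $\langle p,x\rangle=\mathrm{dist}(p,H)$. Since $|\langle q,x\rangle|\le\mathrm{dist}(q,H)$, the lemma follows. ∎

## 6 Lower Bounds with Extra Points

We now prove parts (b) and (c) of Theorem 1.2. Let $c$ have size $t=k+r\le k^\beta$. We use three lemmas. The first plays the role of Lemma 4.1.

**Lemma 6.1.** *Let $b<k$. Suppose some $b\times b$ matrix $E$ has zero diagonal, entries in $[-1,1]$, and an eigenvalue $\lambda>0$ whose eigenspace has dimension at least $r+1$. Then for every $A\in\Gamma$, the sorted profile $a_{(1)}\le\dots\le a_{(k)}$ at $A$ satisfies*
$$\sum_{j>b}\frac1{a_{(j)}}\le\frac b\lambda.$$

**Lemma 6.2.** *Let $q\equiv3\pmod4$ be a prime with $q^2\ge r+1$, and let $2\le L\le q$ be an integer. Then such a matrix $E$ exists with $b=Lq(q+1)$ and $\lambda/b\ge(1-1/L)/q$.*

Lemma 6.1 says nothing about the $b$ smallest entries of the profile. The third lemma controls those.

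**Lemma 6.3.** *There is $\gamma=\gamma(\beta)\in(0,1]$ such that, for all sufficiently large $k$, the set*
$$\Omega=\{A\in\Gamma:\ a_j(A)\ge\gamma\sqrt j\text{ for all }j\ge\sqrt k\}$$
*has $\mathbb M(\Omega)\ge1-1/k$.*

*Proof of Theorem 1.2(b) and (c).* Since $\alpha\ge1$ and $\Lambda\le k^2$, we may assume that $k$ is large. For $j<\sqrt k$ we have $a_j^2\ge1\ge\gamma^2j/k$. So for $A\in\Omega$ and any set $J$ of $n$ indices,
$$\prod_{j\in J}a_j(A)^2\ge k^{-\sqrt k}\gamma^{2n}n!\ge k^{-\sqrt k}(\gamma^2n/e)^n.\tag{5}$$
If $\prod_ja_j^2\ge K$ on $\Omega$ for some $0<K\le k^{2k}$, then Lemma 3.2 and $a_j\ge1$ give $\alpha\ge K^{1-1/k}\ge K/k^2$. Using (5) with all $k$ indices, we obtain
$$\alpha^{1/k}\ge(1-o(1))\,\gamma^2k/e.\tag{6}$$

Next take $q,L,b$ as in Lemma 6.2, and suppose that $\xi=b/k\le1/2$. Lemma 6.1 and the AM–GM inequality give
$$\prod_{j>b}a_{(j)}\ge\Big(\frac{(k-b)(1-1/L)}{q}\Big)^{k-b}.$$
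For the $b$ smallest entries we use (5). Since $b\le2Lq^2$, we have $b=\xi^2k^2/b\ge\frac{k^2}{q^2}\cdot\frac{\xi^2}{2L}$. Together these bounds give
$$\alpha^{1/k}\ge(1-o(1))\,\frac{k^2}{q^2}\,\Big(\frac{\gamma^2\xi^2}{2eL}\Big)^{\xi}(1-\xi)^2\Big(1-\frac1L\Big)^2.\tag{7}$$

Let $q$ be the least prime allowed by Lemma 6.2. By the prime number theorem for arithmetic progressions, $q^2=(1+o(1))r$ as $r\to\infty$. Hence also $q^2\le C_0(r+1)$ for all $r$, with an absolute constant $C_0\ge1$.

For (b), first suppose $r+1\le k/(8C_0)$, and take $L=2$. Then $\xi\le1/2$, and the right side of (7) is at least $k^2/(r+1)\ge\Lambda/2$ times a positive constant depending only on $\beta$. If instead $r+1>k/(8C_0)$, then $\Lambda=O(k)$ and (6) suffices.

For (c), take $\beta=2$ and $L=\min(q,\lfloor\sqrt{k/r}\rfloor)$. Then $L\to\infty$ and $\xi=O(Lr/k)=O(1/L)$, so the last three factors of (7) tend to $1$. Thus $\alpha^{1/k}\ge(1-o(1))k^2/r$. This matches part (a), since $\Lambda=(1+o(1))k^2/r$. ∎

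### 6.1 Proof of Lemma 6.1

Let $n=\lfloor k/b\rfloor$. Divide the coordinates of the $nb$ smallest entries of the profile, in sorted order, into $n$ blocks of size $b$. We have $\sum_{j>b}1/a_{(j)}\le b\sum_{l=1}^n1/a_{(lb)}$. So it suffices to show that $\sigma=\lambda\sum_{l=1}^n1/a_{(lb)}$ is at most $1$.

Suppose $\sigma>1$, and put $\theta_l=\sigma a_{(lb)}$. Then $\sum_l\lambda/\theta_l=1$, and $\theta_l>a_j(A)\ge1$ for every coordinate $j$ in block $l$. Define an $nb\times nb$ matrix $B$ on these coordinates by its blocks
$$B_{l,l'}=\mathbf 1[l=l']\,I-E/\theta_l.$$
Its diagonal entries are $1$, and the other entries in a row of block $l$ have absolute value at most $1/\theta_l$. If $Ey=\lambda y$, then $(y/\theta_1,\dots,y/\theta_n)$ lies in the kernel of $B$. Hence $\operatorname{rank}B\le nb-r-1$.

Pad the columns of $B$ with zeros to get $nb$ distinct points of $\mathbb R^k$. Add $k-\operatorname{rank}B$ further vectors that extend their span to $\mathbb R^k$, scaled so that all their entries have absolute value at most $1/\theta_n$. The resulting set $X\subset[-1,1]^k$ has at least $k+r+1$ points.

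By (1) with a single part, $c_A(X)$ spans $\mathbb R^k$, so it contains all the added vectors. It therefore omits some column $j$ of $B$, say in block $l$. Then $h_j(X)=1$ and $h_j(c_A(X))\le1/\theta_l$. This gives $a_j(A)\ge\theta_l$, a contradiction. ∎

### 6.2 Proof of Lemma 6.2

We use part of a Steiner equiangular tight frame [FMT12]. For a prime $q\equiv3\pmod4$ there is a Hadamard matrix of order $q+1$ [Pal33]. Normalize its first row to be all ones, and delete that row. The columns $z_1,\dots,z_{q+1}\in\{\pm1\}^q$ have pairwise inner products $-1$ and satisfy $\sum_iz_iz_i^\top=(q+1)I$.

Choose $L$ parallel classes of lines in the plane $\mathbb F_q^2$. For each of these $Lq$ lines, place a copy of $z_1,\dots,z_{q+1}$ on the $q$ coordinates of $\mathbb R^{q^2}$ indexed by its points. Let $V$ be the $q^2\times b$ matrix with these columns.

Every point lies on $L$ chosen lines, so $VV^\top=L(q+1)I$. Two lines share at most one point, so $E=V^\top V-qI$ has zero diagonal and entries in $[-1,1]$. It has the eigenvalue $\lambda=L(q+1)-q\ge(L-1)(q+1)$ with multiplicity $q^2$. ∎

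### 6.3 Proof of Lemma 6.3

Let $s=\lceil5(\beta+2)\rceil$ and $\gamma=1/(4s)$. Fix $j\ge\sqrt k$. By Bertrand's postulate there is a prime $q\ge\sqrt j/4$ with $q^2<j$. For large $k$ we have $q\ge k^{1/5}>s$.

Identify the first $q^2$ coordinates with $\mathbb F_q^2$. As in [DeV07], let $W$ consist of the indicator vectors of the graphs of all polynomials of degree at most $s$ over $\mathbb F_q$. Then $|W|=q^{s+1}\ge k^{\beta+2}$. Each vector has squared norm $q$, and distinct vectors have inner product between $0$ and $s$.

Since $|c_A(W)|\le k^\beta$ for all $A$, some $w\in W$ has $\mathbb M(\{A:w\in c_A(W)\})\le k^{-2}$. Define $T$ by $Tv=v+q^{-1}\langle w,v\rangle e_j$. It lies in $\Gamma$ because $q^2<j$. The set $TW$ is $j$-normal: its $j$-th coordinate is $1$ on $Tw$ and lies in $[0,s/q]$ on all other points.

By (3), whenever $w\notin c_{AT}(W)$ we have $a_j(A)\ge q/s\ge\gamma\sqrt j$. By invariance, the set of remaining $A$ has mean at most $k^{-2}$. A union bound over $j$ proves the lemma. ∎

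## 7 Core-sets with Arbitrarily Many Points

This section proves Theorem 1.3. For the upper bound we may assume $d>2k$, since a core-set function can be restricted to a subspace.

The idea is to write each point as a center plus an offset. A large core-set can imitate the center and the length of the offset, but it has to place the offset in a new direction.

**Lemma 7.1.** *For every integer $N\ge2$ there is a core-set function $c$ of size $\exp(O((k+N^2)\log N))$ with the following property. For every $P$ and $p\in P$, there are $g\in\mathbb R^d$ and $\sigma\ge0$ such that:*

*(i) $\|p-g\|\le\sigma$ and $\|p\|^2\le\|g\|^2+\sigma^2$.*

*(ii) For every subspace $\mathcal L$ of dimension at most $2k$, there is $z\perp\mathcal L$ with $\|z\|=\sigma$ and*
$$\mathrm{dist}(g+z,H)\le\big(1+O(k^{3/2}/\sqrt N)\big)\,h(c(P),H)\qquad\text{for all }H\in\mathcal H_{k-1}.$$

The second lemma bounds the cost of changing the directions of the offsets.

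**Lemma 7.2.** *Suppose the triples $(p_i,g_i,\sigma_i)$, $i\le k$, satisfy (i), and let $G$ be the matrix with columns $g_i$. Then*
$$\mathrm{VOL}(p_1,\dots,p_k)^2\le\tau_k\det\big(G^\top G+\mathrm{diag}(\sigma_1^2,\dots,\sigma_k^2)\big).$$

*Proof of the upper bound in Theorem 1.3.* Let $p_1,\dots,p_k$ be an optimal solution for the union of the parts. Apply Lemma 7.1 to each $p_i$ in a part that contains it. Using (ii), choose $z_1,\dots,z_k$ in turn, each orthogonal to all the $g_j$ and to the earlier $z_j$.

The vectors $g_i+z_i$ have Gram matrix $G^\top G+\mathrm{diag}(\sigma_i^2)$. By Lemmas 7.2 and 2.2, the approximation factor is at most $\tau_k(1+O(k^{3/2}/\sqrt N))^{2k}$. This is at most $(1+\epsilon)\tau_k$ for a suitable $N=O(k^5/\epsilon^2)$. ∎

### 7.1 Proof of Lemma 7.1

Let $S=\{s_1,\dots,s_\ell\}\subseteq P$ have maximum volume among subsets of size $\ell=\min(k,\operatorname{rank}P)$. Write each $p\in P$ as $p=\sum_ix_i(p)s_i+w(p)$ with $w(p)\perp\langle S\rangle$, and let $\rho=\max_p\|w(p)\|$. As in [IMOR19, Lemmas 4.2 and 4.3],
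$$|x_i(p)|\le1\qquad\text{and}\qquad\rho\le k\cdot h(S,H)\quad\text{for all }H\in\mathcal H_{k-1}.\tag{8}$$

We recall the argument. Let $d_i=\mathrm{dist}(s_i,\langle S-s_i\rangle)$. Maximality of $S$ gives
$$x_i(p)^2d_i^2+\|w(p)\|^2=\mathrm{dist}(p,\langle S-s_i\rangle)^2\le d_i^2,$$
so $|x_i(p)|\le1$ and $\rho\le d_i$. If $\ell<k$, then $\rho=0$. Otherwise the projections of $s_1,\dots,s_k$ onto $H$ satisfy a linear relation, with coefficients $\beta_i$ normalized so that $\max_i|\beta_i|=\beta_j=1$. Then $\rho\le d_j\le\|\sum_i\beta_is_i\|\le k\cdot h(S,H)$.

**The core-set.** Call a set of $N+1$ points of $P$ a *sunflower* if, over its points:

- for each $i$, the values $x_i(p)$ lie in an interval of length $1/N$;
- the values $\|w(p)\|^2$ lie in an interval of length $\rho^2/N$;
- the values $\langle w(p),w(p')\rangle$ for $p\ne p'$ lie in an interval of length $\rho^2/N$.

Let $Q$ be a maximal subset of $P$ containing no sunflower, and put $c(P)=S\cup Q$.

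By (8), the points fall into at most $(2N)^{k+1}$ classes on which the first two conditions hold. Color each pair of points by which of $2N$ equal subintervals of $[-\rho^2,\rho^2]$ contains $\langle w(p),w(p')\rangle$. By Ramsey's theorem, any coloring of the pairs of $\chi^{\chi n}$ points with $\chi\ge2$ colors has a monochromatic set of $n$ points. So each class contains fewer than $(2N)^{2N(N+1)}$ points of $Q$, which gives the size bound.

**Property (i).** If $p\in c(P)$, then $g=p$ and $\sigma=0$ satisfy both properties. Otherwise, by maximality, $p$ forms a sunflower with some $q_1,\dots,q_N\in Q$. Put
$$w_0=w(p),\qquad w_l=w(q_l),\qquad\bar w=\frac1N\sum_{l=1}^Nw_l,\qquad f_l=w_l-\bar w\quad(0\le l\le N),$$
and let $g=p-f_0$.

Write $\approx$ for equality up to $O(\rho^2/N)$, with an absolute constant. The sunflower conditions give $\langle w_l,\bar w\rangle\approx\langle w_0,w_1\rangle$ for all $l$, and hence $\|\bar w\|^2\approx\langle w_0,w_1\rangle$. With $\nu=\|w_0\|^2-\langle w_0,w_1\rangle$, it follows that
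$$\|f_l\|^2\approx\nu,\qquad\langle f_l,f_{l'}\rangle\approx0\quad(l\ne l'),\qquad\|p\|^2-\|g\|^2=\|w_0\|^2-\|\bar w\|^2\approx\nu.$$
Set $\sigma^2=\max(\|f_0\|^2,\ \|p\|^2-\|g\|^2)$. Then (i) holds and $\sigma^2\approx\nu$.

**Property (ii).** The Gram matrix of $f_1,\dots,f_N$ has absolute row sums $O(\rho^2)$, so its operator norm is $O(\rho^2)$. The squared lengths of the projections of these vectors onto $\mathcal L$ therefore sum to $O(k\rho^2)$. Fix $l\ge1$ for which the projection has length $O(\rho\sqrt{k/N})$.

We also have $\big|\|f_l\|-\sigma\big|=O(\rho/\sqrt N)$. Project $f_l$ onto $\mathcal L^\perp$ and rescale it to length $\sigma$, using any direction in $\mathcal L^\perp$ if the projection vanishes. The resulting vector $z$ satisfies $\|z-f_l\|=O(\rho\sqrt{k/N})$. Now
$$g+z=q_l+\sum_i\big(x_i(p)-x_i(q_l)\big)s_i+(z-f_l).$$
Let $h=h(c(P),H)$. The distances of these three terms from $H$ are at most $h$, $kh/N$ and, by (8), $O(k\sqrt{k/N})\,h$. This proves (ii). ∎

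### 7.2 Proof of Lemma 7.2

Increasing $\sigma_i$ preserves (i), so by continuity we may assume that all $\sigma_i>0$. Dividing the $i$-th triple by $\sigma_i$ scales both sides equally, so we may assume that all $\sigma_i=1$.

Let $X$ have columns $p_i$, and put $F=X-G$ and $B=I+G^\top G$. Let $\mu_1\ge\dots\ge\mu_k$ be the squared singular values of $XB^{-1/2}$. Their product is $\det(X^\top X)/\det B$. We can factor
$$XB^{-1/2}=\begin{pmatrix}I&F\end{pmatrix}\cdot\begin{pmatrix}GB^{-1/2}\\B^{-1/2}\end{pmatrix},$$
and the second factor has orthonormal columns. Hence $\mu_i\le1+\omega_i$, where $\omega_i$ is the $i$-th largest eigenvalue of $FF^\top$.

The first inequality of (i) gives $\sum_i\omega_i\le k$. The second gives
$$\mu_k=\min_{v\ne0}\frac{\|Xv\|^2}{v^\top Bv}\le\frac{\|p_1\|^2}{1+\|g_1\|^2}\le1.$$
By the AM–GM inequality, $\prod_{i\le k}\mu_i\le\prod_{i<k}(1+\omega_i)\le\big(1+\frac k{k-1}\big)^{k-1}=\tau_k$. ∎

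### 7.3 Proof of the Lower Bound in Theorem 1.3

Fix $t$ and an integer $N>k(t+1)$. Let $n=k(N-1)+1$ and $\kappa=k/(k-1)$. Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ be unit vectors forming a regular simplex, so that $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=\kappa I$.

We work in the orthogonal sum of $n$ copies of $\mathbb R^{k-1}$ and a line spanned by a unit vector $e_0$. Write $u_i^l$ for $u_i$ in the $l$-th copy. Let $c$ be an $\alpha$-composable core-set of size $t$ in this space.

**The instance.** Choose $b\in\{1,\dots,n\}$ uniformly. Split the other indices uniformly into $k$ groups of size $N-1$, and let $I_i$ be the $i$-th group together with $b$. Independently, let $y=\kappa^{-1}\sum_{i,l}m_{i,l}u_i^l$, where the $m_{i,l}$ are independent and uniform in $\{1,\dots,N\}$. For a parameter $R>0$, define
$$y_i=y+u_i^b/\kappa,\qquad P_i=\{Re_0+y_i+u_i^l:\ l\in I_i\}\qquad(1\le i\le k).$$
Call the point of $P_i$ with $l=b$ *special*.

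**The special points can all be lost.** Passing from $y$ to $y_i$ amounts to increasing $m_{i,b}$ by one. So the laws of $(I_i,b,y_i)$ and $(I_i,b,y)$ are within total variation distance $1/N$. Given $(I_i,y)$, the index $b$ is uniform in $I_i$. Since $P_i$ is determined by $(I_i,y_i)$, the set $c(P_i)$ contains the special point with probability at most $(t+1)/N<1/k$.

Hence for every $R$ there is an outcome in which no special point is kept. There are finitely many outcomes, so one of them has this property for arbitrarily large $R$. Fix that outcome.

**Comparing the determinants.** For vectors $v_1,\dots,v_k\perp e_0$,
$$\lim_{R\to\infty}R^{-2}\,\mathrm{VOL}(Re_0+v_1,\dots,Re_0+v_k)^2=\mathrm{VOL}(v_2-v_1,\dots,v_k-v_1)^2.$$
This limit is invariant under translating all the $v_i$, so we may compute it with $y=0$. The special points are then $Re_0+(1+1/\kappa)u_i^b$, and their squared volume is
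$$kR^2\big(\kappa(1+1/\kappa)^2\big)^{k-1}.$$

Let $g_i=Re_0+u_i^b/\kappa$. Every other point of $P_i$ is $g_i$ plus a unit vector. Over all parts, these unit vectors are orthogonal to each other and to all the $g_j$. So $k$ such points, with $n_i$ of them from $P_i$, have squared volume $\det(I+\sum_in_ig_ig_i^\top)$.

The logarithm of this expression is concave and symmetric in $(n_1,\dots,n_k)$. Subject to $\sum_in_i=k$, it is therefore largest when all $n_i=1$, where the determinant equals
$$(1+kR^2)(1+1/\kappa)^{k-1}.$$
Letting $R\to\infty$ in (1), we conclude that $\alpha\ge\big(\kappa(1+1/\kappa)\big)^{k-1}=(1+\kappa)^{k-1}=\tau_k$. ∎

## 8 Conclusion

The factor $k^{2k}$ is the cost of keeping only $k$ points, and Local Search attains the best factor for that size up to an absolute constant. With polynomially many extra points, the same algorithm stays optimal up to a constant in the base. No dimension-independent size improves on $\big(2+\frac1{k-1}\big)^{k-1}$, and sufficiently large core-sets approach this value.

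We have not determined the exact base for a fixed $r\ge1$ or for $r=\Omega(k)$, nor the rate at which $\alpha(k,t)$ falls at superpolynomial sizes. The proofs of Lemmas 4.1 and 6.1 choose the input after seeing the core-set function. It remains open whether a randomized rule of size $k$ can do substantially better on inputs fixed in advance.
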